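\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A Short Completeness Proof for Two Modal Logics of Multi-agent Belief Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that Liau's two axiomatic systems for multi-agent belief fusion, one for level cutting and one for level skipping, are sound and complete. The setting is the original one: there are finitely many agents, their accessibility relations are only required to be serial, and operators may be nested freely. The two systems are treated together, in a model whose worlds are pairs consisting of a maximal consistent set and a group of agents. Completeness then takes one induction. The proof uses no pseudo models, trees or translations, and it assumes no completeness result for distributed belief.
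\end{abstract}

\section{Introduction}

An agent that collects information from several sources must expect some of them to disagree. If the sources are ranked by reliability, a cautious policy is to consult them in order and to accept a source only when it is consistent with what has already been accepted. At the first conflict, the agent may either stop or pass on to the next source.

Two lines of work bear on this situation. Multi-agent epistemic logic describes pooled information by distributed belief operators \cite{fhmv}, which become trivial when the members of a group contradict one another. Cholvy's multi-sources reasoning resolves conflicts between databases of literals, using one modal operator for each ranking \cite{cholvy}. Liau \cite{liau} joined the two in the logics DBF$_n^c$, where merging stops at the first conflict, and DBF$_n^s$, where the conflicting source is skipped. His main theorems state that both have sound and complete axiomatic systems.

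A completeness proof meets two difficulties. Distributed belief is interpreted by an intersection of relations, which the ordinary canonical model does not respect. Moreover, the set of sources accepted under a ranking varies from world to world. Liau handles the first difficulty by unravelling a pseudo model into a tree. He handles the second by computing the accepted sources at each world, separately for the two logics. For logics with intersection but without fusion, W\'ang and {\AA}gotnes \cite{wa} later simplified the first step by building a model of paths directly.

Our proof rests on two observations. The first is that a world need only record the group through which it is entered. We take as worlds all pairs $(\Delta,H)$ of a maximal consistent set and a group, and let
\[
(\Gamma,K)\;\R_i\;(\Delta,H)\quad\text{iff}\quad i\in H\ \text{ and }\ \{\psi\mid[H]\psi\in\Gamma\}\subseteq\Delta .
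\]
The second condition does not mention $i$, so intersections of these relations can be read off at once. The other observation is that the accepted sources never have to be computed. Truth at $(\Gamma,K)$ and membership in $\Gamma$ both obey the fusion axioms, and these axioms form a terminating recursion, so agreement on groups forces agreement on all operators. Copying worlds and inducting along reduction axioms are both known techniques, and their sources are given in section~\ref{sec:related}. The contribution here is the short common proof that they yield in this form.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:cut} and~\ref{sec:skip} present the two logics and state the theorems. Section~\ref{sec:related} compares the argument with earlier ones, and section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{Logical Preliminaries}\label{sec:prelim}

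In this section we set out what the two logics have in common.

\subsection{Agents, formulas and models}

Fix $n\geq1$ agents $1,\ldots,n$. A \emph{group} is a nonempty set of agents. An \emph{order} is a nonempty list $O=(i_1>\cdots>i_m)$ of distinct agents, with the most reliable first. Its domain is $\delta(O)=\{i_1,\ldots,i_m\}$. For $i\notin\delta(O)$, the order $O>i$ is obtained by appending $i$.

Each logic has a set of \emph{indices}, which includes the groups. Its well-formed formulas (wffs) are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid[I]\varphi,
\]
where $p$ ranges over a nonempty countable set $\Phi_0$ of atoms and $I$ over the indices. The connectives $\wedge,\supset,\equiv$ are the usual abbreviations, and $\bot$ stands for $\neg(p_0\vee\neg p_0)$ with $p_0$ a fixed atom.

A \emph{model} is a tuple $(W,(\R_i)_{1\leq i\leq n},V)$, where $W$ is a nonempty set and $V:\Phi_0\to2^W$. Each $\R_i$ is a \emph{serial} relation on $W$, that is, the set $\R_i(w)$ of successors of $w$ is nonempty for all $w$. Each index $I$ will determine a relation $\R_I$. For a group $G$, it is
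\[
\R_G(w)=\bigcap_{i\in G}\R_i(w),
\]
and this set may be empty. An atom $p$ holds at the worlds in $V(p)$, the connectives are classical, and
\[
w\models[I]\varphi\quad\text{iff}\quad u\models\varphi\text{ for all }u\in\R_I(w).
\]
We write $\models\varphi$ if $\varphi$ holds at every world of every model, and $\vdash\varphi$ if $\varphi$ is provable in the system under discussion.

\subsection{Theories}

Both systems contain all propositional tautologies and the rule of modus ponens (MP). A \emph{theory} is a set of wffs that contains every provable wff and is closed under MP. A \emph{maximal consistent set} (MCS) is a theory containing exactly one of $\varphi$ and $\neg\varphi$ for every $\varphi$. By propositional logic, an MCS contains a disjunction iff it contains one of the disjuncts. We need only the following classical fact.

\begin{lemma}[Lindenbaum]\label{lem:lind}
If $S$ is a theory and $\psi\notin S$, then there is an MCS $\Delta\supseteq S$ with $\psi\notin\Delta$.\footnote{The usual proof applies. By Zorn's lemma, take $\Delta$ maximal among the theories that include $S$ and omit $\psi$. If $\varphi\notin\Delta$, then the theory $\{\chi\mid(\varphi\supset\chi)\in\Delta\}$ properly includes $\Delta$, so $(\varphi\supset\psi)\in\Delta$. Hence, if $\Delta$ contained neither or both of $\varphi$ and $\neg\varphi$, it would contain $\psi$.}
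\end{lemma}

\section{Level Cutting Strategy}\label{sec:cut}

The indices of DBF$_n^c$ are the groups and the orders. The one-element order $i$ is identified with the group $\{i\}$. Longer orders are interpreted by
\begin{equation}\label{eq:cut}
\R_{O>i}(w)=
\begin{cases}
\R_O(w)&\text{if }\R_{\delta(O>i)}(w)=\emptyset,\\
\R_O(w)\cap\R_i(w)&\text{otherwise.}
\end{cases}
\end{equation}
Thus the first agent to cause a conflict is ignored, along with all agents ranked below it. Figure~\ref{fig:cut} shows Liau's system.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
P & all propositional tautologies\\
G1 & $([G]\varphi\wedge[G](\varphi\supset\psi))\supset[G]\psi$\\
G2 & $\neg[i]\bot$\\
G3 & $[G_1]\varphi\supset[G_2]\varphi$ \ if $G_1\subset G_2$\\
O1 & $\neg[\delta(O>i)]\bot\supset([O>i]\varphi\equiv[\delta(O>i)]\varphi)$\\
O2 & $[\delta(O>i)]\bot\supset([O>i]\varphi\equiv[O]\varphi)$\\[1ex]
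MP & from $\varphi$ and $\varphi\supset\psi$ infer $\psi$\\
Gen & from $\varphi$ infer $[G]\varphi$
\end{tabular}}
\caption{Axioms and rules of DBF$_n^c$, where $G,G_1,G_2$ are groups}\label{fig:cut}
\end{figure}

\begin{theorem}[Liau]\label{thm:cut}
A wff of {\rm DBF}$_n^c$ is valid iff it is provable in the system of Figure~\ref{fig:cut}.
\end{theorem}
{\bf Proof}: See the appendix. $\Box$

\section{Level Skipping Strategy}\label{sec:skip}

The indices of DBF$_n^s$ are the nonempty sets $\Omega$ of orders, and $[O]$ abbreviates $[\{O\}]$. A group is regarded as a set of one-element orders. The interpretation is $\R_\Omega(w)=\bigcap_{O\in\Omega}\R_O(w)$, where now
\begin{equation}\label{eq:skip}
\R_{O>i}(w)=
\begin{cases}
\R_O(w)&\text{if }\R_O(w)\cap\R_i(w)=\emptyset,\\
\R_O(w)\cap\R_i(w)&\text{otherwise.}
\end{cases}
\end{equation}
Figure~\ref{fig:skip} shows Liau's system. The axioms G1--G3 and the rule Gen for groups occur in it as special cases, and we keep their names.

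\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
P & all propositional tautologies\\
V1 & $([\Omega]\varphi\wedge[\Omega](\varphi\supset\psi))\supset[\Omega]\psi$\\
V2 & $\neg[i]\bot$\\
V3 & $[\Omega_1]\varphi\supset[\Omega_2]\varphi$ \ if $\Omega_1\subset\Omega_2$\\
O1$'$ & $\neg[\{O,i\}]\bot\supset([\Omega\cup\{O>i\}]\varphi\equiv[\Omega\cup\{O,i\}]\varphi)$\\
O2$'$ & $[\{O,i\}]\bot\supset([\Omega\cup\{O>i\}]\varphi\equiv[\Omega\cup\{O\}]\varphi)$\\[1ex]
MP & from $\varphi$ and $\varphi\supset\psi$ infer $\psi$\\
Gen & from $\varphi$ infer $[\Omega]\varphi$
\end{tabular}}
\caption{Axioms and rules of DBF$_n^s$, where $\Omega$ may be empty in O1$'$ and O2$'$}\label{fig:skip}
\end{figure}

\begin{theorem}[Liau]\label{thm:skip}
A wff of {\rm DBF}$_n^s$ is valid iff it is provable in the system of Figure~\ref{fig:skip}.
\end{theorem}

One proof serves for both theorems because the two pairs of fusion axioms have the same shape. Let $\sharp I$ be the number of signs $>$ in the index $I$. Thus $\sharp O=|\delta(O)|-1$ and $\sharp\Omega=\sum_{O\in\Omega}\sharp O$, and in both logics the groups are exactly the indices with $\sharp I=0$.

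\begin{proposition}\label{prop:step}
In either logic, let $I$ be an index that is not a group. There are indices $T,A,B$ with $\sharp T,\sharp A,\sharp B<\sharp I$ such that, for every wff $\psi$,
\begin{equation}\label{eq:step}
\vdash[I]\psi\equiv\bigl((\neg[T]\bot\wedge[A]\psi)\vee([T]\bot\wedge[B]\psi)\bigr).
\end{equation}
\end{proposition}

In words, $I$ tests whether $T$ is consistent, and behaves as $A$ if it is and as $B$ if it is not.

\section{Related Works}\label{sec:related}

In this section we compare the proof with the original one and with later methods, and identify what it borrows.

\subsection{The original proof}

Liau \cite{liau} follows the method of Fagin, Halpern and Vardi \cite{fhv,fhmv}. He builds a canonical pseudo model with an independent relation for every index, and proves a truth lemma for it. He then cites an unravelling theorem, turns the resulting tree into a model, and proves that truth is preserved. For level cutting, this requires inductive derivations showing that each $[O]$ is a normal operator and agrees locally with a group operator. For level skipping, it requires a function giving the accepted agents at each world, and two inductive results about that function, one of them by a nested induction.

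We retain from this method the idea that agent $i$ may follow any edge labelled by a group containing $i$. The pseudo model, the unravelling, the preservation lemmas and the analysis of the accepted agents are all dispensed with.

\subsection{Models for distributed belief}

Pseudo models are still the customary intermediate step for distributed belief, as the recent accounts in \cite{mls,su} show. The construction closest to ours is that of W\'ang and {\AA}gotnes \cite{wa}, whose logic D$^\cap$ is the part of Liau's logics without fusion. Their worlds are the finite paths $\langle\Gamma_0,G_0,\ldots,G_{k-1},\Gamma_k\rangle$ in which consecutive MCSs are canonically related. Our worlds keep only the last two entries of a path, and Lemma~\ref{lem:group} adapts their argument for group operators to these pairs. Their paths also accommodate symmetric and transitive relations, which are not required here.

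Copying worlds in order to control intersections is an older idea, used in Boolean modal logic by Gargov and Passy \cite{gp}. J\"ager and Marti \cite{jm} use indexed copies of canonical worlds for intuitionistic logics with a single distributed knowledge operator. None of these works treats fusion. The following example shows that some copying is unavoidable in a model that realizes every MCS.

\begin{example}
{\rm Let $n=2$ and take three worlds $w,u_1,u_2$ at which all atoms are false. Put $\R_i(w)=\{u_i\}$ and $\R_i(u_j)=\{u_j\}$ for $i,j\in\{1,2\}$. The worlds $u_1$ and $u_2$ satisfy the same MCS $\Delta$. The MCS $\Gamma$ of wffs true at $w$ contains $[\{1,2\}]\bot$, and it contains $[1]\psi$ and $[2]\psi$ for all $\psi\in\Delta$. Hence, in any model, a world satisfying $\Gamma$ has two distinct successors satisfying $\Delta$.} $\Box$
\end{example}

\subsection{Reduction axioms}

Equivalence (\ref{eq:step}) is a reduction axiom of the kind used in public announcement logic \cite{plaza}. Proving a truth lemma by induction on a measure that such axioms decrease is likewise familiar from dynamic epistemic logic \cite[Chapter~7]{dhk}.

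We know of no published proof of Theorems~\ref{thm:cut} and~\ref{thm:skip} other than Liau's. The shortest alternative that we can assemble from the literature translates the fusion operators away and then applies \cite{wa}. Written out, it must define a terminating translation, prove each wff equivalent to its translation by replacement under modal operators, and then construct the path model and prove its truth lemma. Our proof uses (\ref{eq:step}) only at the outermost operator, as one case of the truth lemma. It therefore needs neither the translation nor the replacement rule, and its worlds form a plain Cartesian product.

\section{Conclusions and Further Research}\label{sec:concl}

We have obtained both of Liau's theorems from one model construction and one truth lemma. The completeness argument uses the strategy only through Proposition~\ref{prop:step}, and it uses V1, V3 and Gen only for groups. Consequently, restricting these three principles to groups does not change the set of provable wffs of DBF$_n^s$.

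Like the original theorems, the argument concerns serial relations with no further conditions. We make no claim about extensions by introspection axioms, whose models must be transitive or Euclidean. It would be interesting to know whether an equally short proof exists for them.

\appendix
\section{Proofs of the Proposition and Theorems}

\subsection{Proof of Proposition \ref{prop:step}}

In DBF$_n^c$, write $I=(O>i)$ and take $T=A=\delta(O>i)$ and $B=O$. In DBF$_n^s$, write $I=\Omega\cup\{O>i\}$ with $(O>i)\notin\Omega$, and take
\[
T=\{O,i\},\qquad A=\Omega\cup\{O,i\},\qquad B=\Omega\cup\{O\}.
\]
In both cases the sign $>$ between $O$ and $i$ has disappeared and no sign has been added, so $\sharp T,\sharp A,\sharp B<\sharp I$. The two fusion axioms now read
\[
\neg[T]\bot\supset([I]\psi\equiv[A]\psi)\qquad\text{and}\qquad[T]\bot\supset([I]\psi\equiv[B]\psi),
\]
and (\ref{eq:step}) follows by P and MP. $\Box$

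\subsection{Proof of Theorems \ref{thm:cut} and \ref{thm:skip}}

\paragraph{Soundness.}
Every operator is interpreted by a relation, so P, G1 and V1 are valid and the rules preserve validity. Seriality gives G2 and V2. Intersecting more relations can only remove successors, which gives G3 and V3.

For the fusion axioms, note that $w\models[I]\bot$ iff $\R_I(w)=\emptyset$. Thus O2 expresses the first line of (\ref{eq:cut}). Likewise, O2$'$ and O1$'$ express the two lines of (\ref{eq:skip}) after intersection with $\R_\Omega(w)$, read as $W$ when $\Omega$ is empty. For O1, suppose $\R_{\delta(O>i)}(w)\neq\emptyset$. Then $\R_{\delta(O')}(w)\neq\emptyset$ for every initial segment $O'$ of $O>i$. The second line of (\ref{eq:cut}) therefore applies at every step, and $\R_{O>i}(w)=\R_{\delta(O>i)}(w)$.

\paragraph{Completeness.}
Fix either logic and an unprovable wff $\varphi_0$. Lemma~\ref{lem:lind}, applied to the theory of all provable wffs, gives an MCS $\Gamma_0$ omitting $\varphi_0$. For an MCS $\Gamma$ and a group $H$, put $\Gamma/H=\{\psi\mid[H]\psi\in\Gamma\}$. Define $M=(W,(\R_i)_{1\leq i\leq n},V)$ by
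\begin{align*}
W&=\{(\Gamma,K)\mid\Gamma\text{ is an MCS and }K\text{ is a group}\},\\
\R_i(\Gamma,K)&=\{(\Delta,H)\in W\mid i\in H\text{ and }\Gamma/H\subseteq\Delta\},\\
V(p)&=\{(\Gamma,K)\in W\mid p\in\Gamma\}.
\end{align*}
Intersecting over the members of a group $G$ gives
\begin{equation}\label{eq:group}
\R_G(\Gamma,K)=\{(\Delta,H)\in W\mid G\subseteq H\text{ and }\Gamma/H\subseteq\Delta\}.
\end{equation}

\begin{lemma}\label{lem:group}
For every $(\Gamma,K)\in W$, group $G$ and wff $\psi$,
\[
[G]\psi\in\Gamma\quad\text{iff}\quad\psi\in\Delta\text{ for all }(\Delta,H)\in\R_G(\Gamma,K).
\]
\end{lemma}
{\bf Proof}: Let $[G]\psi\in\Gamma$ and $(\Delta,H)\in\R_G(\Gamma,K)$. By (\ref{eq:group}) and G3 we have $[H]\psi\in\Gamma$, so $\psi\in\Gamma/H\subseteq\Delta$.

Now let $[G]\psi\notin\Gamma$. The set $\Gamma/G$ contains all provable wffs by Gen and is closed under MP by G1, so it is a theory omitting $\psi$. Lemma~\ref{lem:lind} extends it to an MCS $\Delta$ omitting $\psi$, and $(\Delta,G)\in\R_G(\Gamma,K)$ by (\ref{eq:group}). $\Box$

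\medskip
By G2, no MCS contains $[i]\bot$. The lemma with $G=\{i\}$ and $\psi=\bot$ therefore shows that each $\R_i$ is serial. So $M$ is a model, and soundness applies to it.

\begin{lemma}[Truth lemma]\label{lem:truth}
For every wff $\varphi$ and every $(\Gamma,K)\in W$, we have $(\Gamma,K)\models\varphi$ iff $\varphi\in\Gamma$.
\end{lemma}
{\bf Proof}: Call $\varphi$ \emph{good} if this equivalence holds at all worlds. Atoms are good, and so are Boolean combinations of good wffs. Let the \emph{weight} of a wff be the sum of $1+\sharp I$ over all occurrences of operators $[I]$ in it. In particular, $\bot$ has weight $0$.

We argue by induction on the weight. Every wff is a Boolean combination of atoms and of subformulas $[I]\psi$ of no greater weight. It is thus enough to show that $[I]\psi$ is good when all lighter wffs are good.
\begin{itemize}
\item Suppose $I$ is a group. Since $\psi$ is lighter, it is good, and Lemma~\ref{lem:group} then says that $[I]\psi$ is good.
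\item Otherwise, take $T,A,B$ from Proposition~\ref{prop:step}. Each of $[T]\bot$, $[A]\psi$ and $[B]\psi$ is lighter than $[I]\psi$, hence good. So their Boolean combination $\theta$ on the right of (\ref{eq:step}) is good. The provable wff $[I]\psi\equiv\theta$ belongs to every MCS and, by soundness, holds at every world. Hence $[I]\psi$ is good. $\Box$
\end{itemize}

By the truth lemma, $\varphi_0$ is false at the world $(\Gamma_0,\{1\})$ of $M$, so it is not valid. This proves both theorems. $\Box$

\end{document}
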